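# Least Squares Approximation for Every Convex Penalty, With Exact Rank Recovery in Multivariate Quantile Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Least squares approximation (LSA) replaces the loss of a penalized M-estimator by a quadratic and keeps the penalty. We prove a finite-sample bound on the resulting error for every convex penalty, every fixed design, and a class of losses that includes the nonsmooth quantile loss. The bound does not involve the dimension. It depends only on the degrees of freedom, the risk, and the large coordinate errors of the least squares problem, and it is attained up to a constant. As an application, we show that nuclear-norm penalized multivariate quantile regression agrees to first order with singular value thresholding, without moment conditions and with up to as many predictors as observations. With an explicit tuning parameter, its solution has exactly the true rank above a signal threshold that no procedure can lower uniformly over error distributions.**

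***Index Terms*— Degrees of freedom, least squares approximation, M-estimator, multivariate quantile regression (QR), rank selection.**

## I. Introduction

Penalized estimators are best understood under the squared loss, but heavy tails, conditional quantiles, and binary responses call for other losses. An important example is the multivariate model

$$\mathbf Y=\mathbf XB+\mathbf E \tag{1}$$

where $\mathbf X\in\mathbb R^{n\times p}$ and $B\in\mathbb R^{p\times q}$ has low rank. Building on Wang and Leng [2], Chang *et al.* [1] proposed to treat nuclear-norm penalized estimators of $B$ in a unified way by replacing the loss with a quadratic. They regard the two problems as asymptotically equivalent and tune through the degrees of freedom of the quadratic one. The replacement is motivated by a Taylor expansion whose error is not bounded. They leave open the extensions to general M-estimators, to Hessians that are not proportional to the Gram matrix, and to large $p$ and $q$.

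All three depend on one question: when does a penalized M-estimator behave like penalized least squares? We study it for

$$\hat\theta\in\arg\min_{\theta\in\mathbb R^N}\Big\{\sum_{i=1}^N\ell_i(y_i,\theta_i)+h(\theta)\Big\} \tag{2}$$

where $\theta$ is the vector of fitted values and $h$ is an arbitrary nonrandom closed proper convex function. The design and any constraints are part of $h$, which is infinite outside the column space of the design. Our results are as follows.

1) The distance from $\hat\theta$ to its LSA is bounded by three quantities of the least squares problem alone. The degrees of freedom of the two problems can be compared in the same terms (Theorem 1). No restricted eigenvalue, cone, or entropy condition is used.
2) For QR, a second notion of degrees of freedom gives a bound in a stronger distance (Theorem 2).
3) In model (1), nuclear-norm penalized QR is first-order equivalent to singular value thresholding and recovers the rank exactly (Theorem 3). Its signal threshold is optimal, including the constant (Theorem 4). Chao *et al.* [3] observed rank recovery in simulations and noted that their theory does not cover it.

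The main idea is that, whatever the penalty, each fitted value is a nondecreasing function of its own response. This forces the overfitting of the Taylor remainder to be a small fraction of the overfitting of the linear term. The latter is the degrees of freedom.

Section II proves the general bounds. Section III treats rank selection. Section IV discusses related work and sharpness, and Section V concludes.

## II. Least Squares Approximation of Penalized M-Estimators

### A. Models

The responses $y_i$ are independent and real, and each $\ell_i(y,\cdot)$ is finite and convex. If (2) has several solutions, $\hat\theta$ is the one of least Euclidean norm. The target $\theta^*$ need not lie in the domain of $h$. Let $-g_i(y,t)$ be the right derivative of $\ell_i(y,\cdot)$ at $\theta_i^*+t$, and put

$$\psi_i=g_i(y_i,0),\qquad \omega_i(t)=\psi_i-g_i(y_i,t).$$

*Assumption 1:* Each $g_i(y,t)$ is nondecreasing in $y$, with $\mathbb E\psi_i=0$ and $\mathbb E\psi_i^2<\infty$.

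*Assumption 2:* There are $K\ge1$ and $a_i\in[1/K,K]$ such that $|\omega_i(t)|\le K(1+|t|)$ for all $t$. For $|t|\le1/K$, we have $|\mathbb E\omega_i(t)-a_it|\le Kt^2$ and, for every upper half-line $I$,

$$|\mathrm{Cov}(\omega_i(t),1_I(y_i))|\le K|t|\,\mathrm{Cov}(\psi_i,1_I(y_i)). \tag{3}$$

For QR we use the following standard condition.

*Assumption 3:* The loss is $\rho_\tau(y-\theta)$, where $\rho_\tau(u)=u(\tau-1\{u\le0\})$ and $\tau\in(0,1)$ is fixed. The errors $e_i=y_i-\theta_i^*$ satisfy $\mathbb P(e_i\le0)=\tau$. On a fixed neighborhood of zero they have uniformly Lipschitz densities $f_i$, and $a_i=f_i(0)$ is bounded away from zero and infinity.

*Lemma 1:* Condition (3) holds if $\omega_i$ is nonrandom, as in logistic regression. It holds with $K=2b/\mathbb E|\psi_i|$ if $|\omega_i(t)|\le b|t|$, as for Huber's loss. Assumption 3 implies Assumptions 1 and 2.

*Proof:* Let $u=\mathbb P(y_i\in I)$ and $\bar u=\min(u,1-u)$. Since $\psi_i$ is centered and nondecreasing in $y_i$,

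$$\mathrm{Cov}(\psi_i,1_I)\ge\bar u\,\mathbb E|\psi_i|/2. \tag{4}$$

Indeed, if $\psi_i>0$ on $I$, then $\mathbb E[\psi_i\mid I]\ge\mathbb E[\psi_i\mid\psi_i>0]\ge\mathbb E|\psi_i|/2$. Otherwise the same argument applies to $-\psi_i$ on the complement of $I$.

The first claim is now immediate. In the second case, $\omega_i(t)$ has a constant sign, so the left side of (3) is at most $b|t|\bar u$.

For QR, $\psi_i=\tau-1\{e_i\le0\}$, and $|\omega_i(t)|$ is the indicator that $e_i$ lies between $0$ and $t$. Only (3) needs proof. Put $\tau_0=\min(\tau,1-\tau)$. For small $|t|$, the probability $\pi=\mathbb E|\omega_i(t)|=O(|t|)$ is at most $\tau_0/2$. If $\bar u\le\tau_0/2$, then $\omega_i(t)$ vanishes almost surely on the less probable of $I$ and its complement, so the left side of (3) equals $\pi\bar u$. Otherwise it is at most $\pi\le2\pi\bar u/\tau_0$. Now apply (4). □

For $z\in\mathbb R^N$, define

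$$\Delta(z)=\arg\min_v\Big\{\frac12\sum_ia_i(v_i-z_i/a_i)^2+h(\theta^*+v)\Big\}.$$

The LSA of $\hat\theta$ is $\tilde\theta=\theta^*+\Delta(\psi)$, the penalized least squares fit to the pseudo-responses $\theta_i^*+\psi_i/a_i$. As in [4], we expand at the target, so $\tilde\theta$ is a tool of analysis. Expanding at the unpenalized fit cannot work in this generality, because that fit is the raw data when $p=n$.

The vector $(z_i-a_i\Delta_i(z))_i$ is a subgradient of $h$ at $\theta^*+\Delta(z)$. Monotonicity of subgradients gives

$$\sum_ia_i(\Delta_i(z)-\Delta_i(z'))^2\le\langle z-z',\Delta(z)-\Delta(z')\rangle. \tag{5}$$

### B. Approximation Error and Degrees of Freedom

Write $[t]_\epsilon$ for $t$ clipped to $[-\epsilon,\epsilon]$. The Huber function $H_\epsilon(u)=\int_0^u[t]_\epsilon\,dt$ equals $u^2/2$ for $|u|\le\epsilon$ and is linear beyond. For vectors and matrices it is summed over entries. It satisfies $H_\epsilon(u+v)\le2H_\epsilon(u)+2H_\epsilon(v)$. For $\kappa\ge0$, set

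$$D_\kappa=\mathbb E\langle\psi,\Delta(\kappa\psi)\rangle,\quad R_\kappa=\mathbb E\|\Delta(\kappa\psi)\|_2^2,\quad \Lambda_\kappa=\sum_i\mathbb E(|\Delta_i(\kappa\psi)|-\epsilon)_+ .$$

Thus $D_\kappa$ is the unnormalized covariance degrees of freedom [5], $R_\kappa$ is the risk, and $\Lambda_\kappa$ is a Lindeberg-type term.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\mathrm{dom}\,h\subset\theta^*+[-G,G]^N$ with $G\ge1$. For $0<\epsilon\le1/(16K^2)$, put $\mathcal E_\kappa=\epsilon(D_\kappa+R_\kappa)+G\Lambda_\kappa$. Then

$$\mathbb EH_\epsilon(\hat\theta-\tilde\theta)\le18K^2\,\mathcal E_{1+2K\epsilon}. \tag{6}$$

Moreover, for $4K\epsilon\le\eta\le1$, the degrees of freedom $\hat D=\mathbb E\langle\psi,\hat\theta-\theta^*\rangle$ satisfy

$$D_{1-\eta}-\frac{4K}{\eta}\mathcal E_{1-\eta}\le\hat D\le D_{1+\eta}+\frac{8K}{\eta}\mathcal E_{1+\eta}. \tag{7}$$

*Remark 1:* The constant $G$ multiplies only the tail term and may be very large. Suppose that $\mathrm{dom}\,h$ is unbounded but the least squares errors lie in $[-G/2,G/2]^N$, as they do for some $G$ whenever $\psi$ is bounded. Restricting $h$ to $\theta^*+[-G,G]^N$ leaves these errors unchanged. By convexity, it also leaves $\hat\theta$ unchanged whenever the restricted solution is interior to the box.

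For the proof, define the Taylor remainder, its truncation, and the mean of the truncation at nonrandom $v$:

$$L_i(v)=\int_0^v\omega_i(t)\,dt,\quad L_i^T(v)=\int_0^v\omega_i([t]_T)\,dt,\quad M_i^T(v)=\mathbb EL_i^T(v).$$

Then $\ell_i(y_i,\theta_i^*+v)=\ell_i(y_i,\theta_i^*)-\psi_iv+L_i(v)$.

*Lemma 2:* Under the assumptions of Theorem 1, $\hat\theta_i$ and $\Delta_i(\kappa\psi)$ are nondecreasing in $y_i$. If $u$ is a bounded function of the data that is nondecreasing in $y_i$, and $T\le1/K$, then

$$|\mathbb EL_i^T(u)-\mathbb EM_i^T(u)|\le KT\,\mathbb E[\psi_iu]. \tag{8}$$

*Proof:* Add $\mu\|\theta\|_2^2$, $\mu>0$, to (2). Let $\theta\ne\theta'$ be the unique solutions for two values $y_i<y_i'$, with the other responses fixed. Adding the two strict optimality inequalities gives $d(\theta_i')<d(\theta_i)$, where $d=\ell_i(y_i',\cdot)-\ell_i(y_i,\cdot)$. By Assumption 1, $d$ is nonincreasing, so $\theta_i'>\theta_i$. As $\mu\downarrow0$, these solutions converge to the least-norm solutions of (2). The same comparison applies to $\Delta(\kappa\psi)$.

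Now condition on all responses except $y_i$. Since $\int_0^uF(t)\,dt=\int F(t)(1\{u>t\}-1\{t<0\})\,dt$,

$$\mathbb E[L_i^T(u)-M_i^T(u)]=\int\mathrm{Cov}(\omega_i([t]_T),1\{u>t\})\,dt,$$

$$\mathbb E[\psi_iu]=\int\mathrm{Cov}(\psi_i,1\{u>t\})\,dt.$$

Each set $\{u>t\}$ is an upper half-line in $y_i$, possibly trivial. Hence (3) gives (8). □

*Proof of Theorem 1:* Fix $\kappa\ge0$, and write $T=2\epsilon$, $\hat\delta=\hat\theta-\theta^*$, $\delta=\Delta(\kappa\psi)$, and $x=\hat\delta-\delta$.

*Step 1 (Basic Inequality):* The quantities

$$\mathcal B=h(\hat\theta)-h(\theta^*+\delta)-\sum_i(\kappa\psi_i-a_i\delta_i)x_i,\qquad S=\sum_i(L_i-L_i^T)(\hat\delta_i)$$

are nonnegative. Also, $(L_i-L_i^T)(\delta_i)\le2KG(|\delta_i|-\epsilon)_+$. Comparing the objective (2) at $\hat\theta$ and $\theta^*+\delta$ therefore gives

$$\mathcal B+S+\sum_i\big[L_i^T(\hat\delta_i)-L_i^T(\delta_i)-a_i\delta_ix_i\big]+(\kappa-1)\langle\psi,x\rangle\le2KG\sum_i(|\delta_i|-\epsilon)_+. \tag{9}$$

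By Lemma 2, replacing $L_i^T$ with $M_i^T$ changes the expectation of the left side by at most $2K\epsilon(\hat D+D_\kappa)$.

*Step 2 (Curvature):* For real $u$ and $v$,

$$H_\epsilon(v)-|v|(|u|-\epsilon)_+\le H_T(u+v)-H_T(u)-uv\le3H_\epsilon(v)+|v|(|u|-\epsilon)_+. \tag{10}$$

To see this, write the middle term as $\int_0^v([u+t]_T-u)\,dt$. The integrand is 1-Lipschitz in $u$, and it lies between $[t]_\epsilon$ and $3[t]_\epsilon$ when $|u|\le\epsilon$.

Assumption 2 gives $|M_i^T-a_iH_T|\le KTH_T$. Furthermore, $H_T(\hat\delta_i)+H_T(\delta_i)\le4H_\epsilon(x_i)+\frac32\delta_i^2$. Since $|x_i|\le2G$ and $8K\epsilon\le1/(2K)$, (10) yields

$$M_i^T(\hat\delta_i)-M_i^T(\delta_i)-a_i\delta_ix_i\ge\frac{H_\epsilon(x_i)}{2K}-3K\epsilon\delta_i^2-2KG(|\delta_i|-\epsilon)_+ .$$

Taking expectations in (9), we obtain

$$\mathbb E\Big[\mathcal B+S+\frac{H_\epsilon(x)}{2K}\Big]+(\kappa-1-2K\epsilon)(\hat D-D_\kappa)\le4K\mathcal E_\kappa. \tag{11}$$

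*Step 3 (Choice of $\kappa$):* The choices $\kappa=1\pm\eta$ give (7). The choice $\kappa=1+2K\epsilon$ cancels the unknown $\hat D$ and gives $\mathbb EH_\epsilon(x)\le8K^2\mathcal E_\kappa$. For this $\kappa$, (5) and $D_1\ge0$ imply

$$\mathbb E\|\delta-\Delta(\psi)\|_2^2\le2K^2\epsilon(D_\kappa-D_1)\le2K^2\mathcal E_\kappa. \tag{12}$$

Since $H_\epsilon(\hat\theta-\tilde\theta)\le2H_\epsilon(x)+\|\delta-\Delta(\psi)\|_2^2$, (6) follows. □

From now on, $\kappa=1+2K\epsilon$, and we keep the notation of this proof.

*Corollary 1:* Consider a sequence of problems as in Theorem 1 with fixed $K$. If $\epsilon\to0$, $D_\kappa=O(R_\kappa)$, and $G\Lambda_\kappa=o(R_\kappa)$, then

$$\mathbb EH_\epsilon(\hat\theta-\tilde\theta)=o(R_1),\qquad 2\,\mathbb EH_\epsilon(\hat\theta-\theta^*)=(1+o(1))\,\mathbb E\|\tilde\theta-\theta^*\|_2^2.$$

*Proof:* We have $\mathcal E_\kappa=o(R_\kappa)$, so $R_1/R_\kappa\to1$ by (12). The first claim is then (6). Next, $0\le R_\kappa-2\mathbb EH_\epsilon(\delta)\le G\Lambda_\kappa$. Since $\sqrt{H_\epsilon}$ is concave on $[0,\infty)$, the functional $(\mathbb EH_\epsilon)^{1/2}$ satisfies the triangle inequality. Applying it to $\hat\delta=\delta+x$ proves the second claim. □

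Thus the risk transfers with its leading constant, under conditions on least squares alone.

### C. A Stronger Bound for Quantile Regression

We next replace $H_\epsilon$ with $H_1$, which is equivalent to the squared Euclidean norm when the entries are bounded. Let $\xi$ be a vector of independent uniform signs, independent of the data. For $0<\gamma\le1$, put

$$\delta^\circ=\Delta(\kappa\psi+\gamma\xi),\quad D^\circ=\gamma^{-1}\mathbb E\langle\xi,\delta^\circ\rangle,\quad \Lambda^\circ=\sum_i\mathbb E(|\delta_i^\circ|-\epsilon)_+.$$

The quantity $D^\circ$ measures degrees of freedom by data perturbation, as in Ye [6].

*Theorem 2:* In the setting of Theorem 1, let Assumption 3 hold, with $K$ so large that $f_i\ge1/K$ on $[-1/K,1/K]$. Then, with $C$ depending only on $K$ and $\tau$,

$$\mathbb EH_1(\hat\theta-\tilde\theta)\le C\Big\{\gamma D^\circ+\frac{\mathcal E_\kappa+G\Lambda^\circ}{\gamma}\Big\}. \tag{13}$$

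The same bound holds for $\mathbb EH_1(x)$.

*Proof:* Let $J_z(v)=h(\theta^*+v)-\langle z,v\rangle+\sum_ia_iH_T(v_i)$. The subgradient inequality at $\Delta(z)$ and (10) give, for all $v$,

$$J_z(v)\ge J_z(\Delta(z))-2KG\sum_i(|\Delta_i(z)|-\epsilon)_+ .$$

Put $Q(v)=J_{\kappa\psi}(v)-J_{\kappa\psi}(\delta)$. Apply the last inequality with $z=\kappa\psi+\gamma\xi$, and then with $z=\kappa\psi$ and $v=\delta^\circ$. This yields

$$\mathbb E\sup_v\{\gamma\langle\xi,v\rangle-Q(v)\}\le\gamma^2D^\circ+2KG(\Lambda_\kappa+\Lambda^\circ). \tag{14}$$

By (11) and the upper bound in (10), we also have $\mathbb EQ(\hat\delta)\le C\mathcal E_\kappa$.

Condition on the signs $\varsigma_i$ of the errors. Then $Q$ is fixed and the $|e_i|$ remain independent. Almost surely,

$$\phi_i(v):=(L_i-L_i^T)(v)=(\varsigma_iv-|e_i|)_+1\{|e_i|>T\}.$$

This function is 1-Lipschitz. Its conditional mean satisfies

$$\bar\phi_i(v)\ge K^{-1}\int_T^{1/K}(\varsigma_iv-u)_+\,du\ge C^{-1}H_1((\varsigma_iv-T)_+).$$

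We use the contraction inequality of [7]: for $b_i$-Lipschitz functions $\phi_i$ and any function $F$,

$$\mathbb E_\xi\sup_v\Big\{F(v)+\sum_i\xi_i\phi_i(v_i)\Big\}\le\mathbb E_\xi\sup_v\Big\{F(v)+\sum_i\xi_ib_iv_i\Big\}. \tag{15}$$

Conditional symmetrization gives

$$\mathbb E\sup_v\Big\{\frac\gamma2\sum_i(\bar\phi_i-\phi_i)(v_i)-Q(v)\Big\}\le\mathbb E\sup_v\Big\{\gamma\sum_i\xi_i\phi_i(v_i)-Q(v)\Big\}.$$

By (15), this is at most the right side of (14). Evaluate at $v=\hat\delta$ and use $\mathbb E\sum_i\phi_i(\hat\delta_i)=\mathbb ES\le4K\mathcal E_\kappa$. It follows that $\sum_i\mathbb EH_1((\varsigma_i\hat\delta_i-T)_+)$ obeys the bound (13).

By Lemma 2, both $1\{e_i>0\}$ and $H_1((\hat\delta_i-T)_+)$ are nondecreasing in $y_i$. Chebyshev's association inequality gives

$$\mathbb E\big[1\{e_i>0\}H_1((\hat\delta_i-T)_+)\big]\ge(1-\tau)\,\mathbb EH_1((\hat\delta_i-T)_+).$$

The negative part is treated likewise, with $\tau$ in place of $1-\tau$. Hence $\sum_i\mathbb EH_1((|\hat\delta_i|-T)_+)$ also obeys (13). Finally,

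$$|x_i|\le\min(|x_i|,3\epsilon)+(|\hat\delta_i|-T)_++(|\delta_i|-\epsilon)_+,$$

so $H_1(x_i)\le9H_\epsilon(x_i)+3H_1((|\hat\delta_i|-T)_+)+3(|\delta_i|-\epsilon)_+$. Together with (11) and (12), this proves both claims. □

## III. Rank Selection in Multivariate Quantile Regression

### A. Setting and Least Squares Estimates

In (1), let $\mathbf X$ have rank $p\le n$, and let $P$ be the orthogonal projection onto its column space. Put $\Theta^*=\mathbf XB$, with rank $r$ and singular vector matrices $U$ and $V$. As in [8], we penalize the fitted values:

$$\hat B\in\arg\min_{B'}\Big\{\sum_{i,j}\rho_\tau(y_{ij}-\mathbf x_i^\top B'_j)+\lambda\|\mathbf XB'\|_*\Big\},\qquad\hat\Theta=\mathbf X\hat B. \tag{16}$$

Ties are broken by the least Frobenius norm of $\hat\Theta$. When $\mathbf X^\top\mathbf X\propto I$, the penalty is a multiple of $\|B'\|_*$.

Below, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $u\prec v$ if $u\le p^\zeta v$ eventually, for each fixed $\zeta>0$. An event is *overwhelming* if it fails with probability $O(p^{-k})$ for every $k$.

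*Assumption 4:* We have $p\to\infty$, $p/q\to c\in(0,\infty)$, and $p\le n\le p^{O(1)}$. The entries of $\mathbf E$ are independent and satisfy Assumption 3 with a common fixed value $f_{ij}(0)=a$. Moreover, $r\prec1$ and, uniformly in $i$ and $j$,

$$P_{ii}\prec p/n,\qquad\|U_{i\cdot}\|_2^2\prec1/n,\qquad\|V_{j\cdot}\|_2^2\prec1/q.$$

There is no moment condition on $\mathbf E$, and no upper bound on the entries or the condition number of $\Theta^*$. For fixed $\nu>0$, set

$$s=\sqrt{\tau(1-\tau)},\qquad\lambda_e=s(\sqrt p+\sqrt q),\qquad\lambda=(1+\nu)\lambda_e. \tag{17}$$

Let $\mathrm{SVT}_\lambda$ replace each singular value $\sigma$ by $(\sigma-\lambda)_+$. With $\Psi_{ij}=\tau-1\{e_{ij}\le0\}$, the LSA of (16) is

$$\tilde\Theta=\mathrm{SVT}_{\lambda/a}(\Theta^*+P\Psi/a).$$

Rescaling $\mathbf Y$ rescales the solution of (16) at the same $\lambda$. We therefore take $a=1$ in Lemma 3 and in the proof of Theorem 3.

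We need two results of Brailovskaya and van Handel [9, Cor. 2.6 and Th. 2.9]. Let $A$ be a sum of independent centered symmetric $d\times d$ matrices of norm at most $b$. Let $A_g$ be the centered Gaussian matrix with the same covariance. Put $\sigma^2=\|\mathbb EA^2\|$ and $\sigma_*^2=\sup\mathbb E(u^\top Av)^2$ over unit vectors $u,v$. With probability at least $1-de^{-t}$,

$$\|A\|\le\mathbb E\|A_g\|+C(\sigma_*t^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt). \tag{18}$$

For $\varphi$ in the Sobolev space $W^{5,1}(\mathbb R)$,

$$\|\mathbb E\varphi(A)-\mathbb E\varphi(A_g)\|\le C(b\sigma^2+b^3\log d)\|\varphi\|_{W^{5,1}}. \tag{19}$$

*Lemma 3:* Let Assumption 4 hold. Let $Z\in\mathbb R^{n\times q}$ have independent centered entries bounded by 3, with a common variance tending to $s^2$. Put $W=PZ$, $\lambda_0=(1+\nu/4)\lambda_e$, and $\lambda_1=(1+\nu/2)\lambda_e$. The following hold on an overwhelming event.

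1) $\|W\|\le\lambda_0$, and hence $\sigma_{r+1}(\Theta^*+W)\le\lambda_0$.
2) Every singular triple $(\sigma,u,v)$ of $\Theta^*+W$ with $\sigma\ge\lambda_1$ has $\|u\|_\infty\prec n^{-1/2}$ and $\|v\|_\infty\prec p^{-1/2}$.
3) $\Delta(Z)=\mathrm{SVT}_\lambda(\Theta^*+W)-\Theta^*$ has rank at most $2r$, with $\|\Delta(Z)\|\le2\lambda$ and $\|\Delta(Z)\|_\infty\prec n^{-1/2}$.
4) If $\sigma_r(\Theta^*)\ge(1+\nu')s(pq)^{1/4}$ for a fixed $\nu'>0$, and $\nu\le\nu_0(\nu',c)$, then $\sigma_r(\Theta^*+W)>(1+2\nu)\lambda_e$.

*Proof:* Let $\breve W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ act on $\mathrm{col}(\mathbf X)\oplus\mathbb R^q$, and define $\breve\Theta$ similarly from $\Theta^*$. For $\breve W$ we have $b,\sigma_*=O(1)$ and $\sigma=O(\sqrt p)$. In orthonormal coordinates, the Gaussian version of $W$ is a $p\times q$ matrix with i.i.d. entries. Its expected norm is at most $(1+o(1))\lambda_e$. Thus (18) with $t=p^{1/10}$ and Weyl's inequality give 1).

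For $z\ge\lambda_1$, let

$$\Phi_z=\breve W(I-\breve W/z)^{-1}=z^2(zI-\breve W)^{-1}-zI.$$

We claim that there are nonrandom $\alpha_z,\alpha_z'=O(\sqrt p)$ with the following property. For fixed unit vectors $w,w'$, on an overwhelming event and uniformly in $z\ge\lambda_1$,

$$w^\top\Phi_zw'=w^\top\mathrm{diag}(\alpha_zI,\alpha_z'I)w'+O(\log p). \tag{20}$$

On the convex set $\{Z:\|PZ\|\le\lambda_0\}$, the function $w^\top\Phi_zw$ is convex and $O(1)$-Lipschitz in the Frobenius norm. Extend it to all $Z$ with these properties. By Talagrand's inequality for convex Lipschitz functions of bounded independent variables [10], the extension deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/C}$.

Let $\varphi_z(u)=\chi(u)u/(1-u\sqrt p/z)$, where the smooth cutoff $\chi$ is one for $|u|\le\lambda_0/\sqrt p$ and zero for $|u|\ge(\lambda_0+\lambda_1)/(2\sqrt p)$. Its $W^{5,1}$ norm is uniformly bounded. The extension agrees with $\sqrt p\,w^\top\varphi_z(\breve W/\sqrt p)w$ on an overwhelming event, and both are polynomially bounded. By (19), its mean is therefore within $O(1)$ of the Gaussian mean of the latter expression. By orthogonal invariance, the Gaussian mean of $\varphi_z(\breve W/\sqrt p)$ is block scalar. Polarization and a polynomial-size grid in $1/z$, in which $\Phi_z$ is $O(p)$-Lipschitz, prove (20).

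For a triple as in 2), put

$$u_0=u-Wv/\sigma\in\mathrm{col}(U),\qquad v_0=v-W^\top u/\sigma\in\mathrm{col}(V).$$

These vectors have norm at most 2, and $(Wv,W^\top u)=\Phi_\sigma(u_0,v_0)$. Apply (20) with $w'$ ranging over a basis of $\mathrm{col}(U)\oplus\mathrm{col}(V)$, and $w$ over the normalized nonzero columns of $P$ and the coordinate vectors of $\mathbb R^q$. Assumption 4 gives

$$\|Wv\|_\infty\prec\sqrt{p/n},\qquad\|W^\top u\|_\infty\prec1,$$

which proves 2).

The rank and operator norm bounds in 3) follow from 1). For each of the at most $r$ triples with $\sigma>\lambda$,

$$(\sigma-\lambda)uv^\top=(\sigma-\lambda)u_0v_0^\top+(1-\lambda/\sigma)\big[(Wv)v^\top+u_0(W^\top u)^\top\big].$$

Hence $\Delta(Z)=UFV^\top+F'$, where $\|F'\|_\infty\prec n^{-1/2}$ and $\|F'\|\prec\sqrt p$. Then $\|F\|\le2\lambda+\|F'\|\prec\sqrt p$, so $\|UFV^\top\|_\infty\prec n^{-1/2}$. This proves 3).

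For 4), we follow [11]. Take $z=(1+2\nu)\lambda_e$, $\mathcal U=\mathrm{diag}(U,V)$, and $\mathcal G=\mathcal U^\top(zI-\breve W)^{-1}\mathcal U$. The number of singular values of $\Theta^*+W$ above $z$ is the number of eigenvalues of $\breve\Theta(zI-\breve W)^{-1}$ above one. This equals the number of positive eigenvalues of $\mathcal U^\top\breve\Theta\mathcal U-\mathcal G^{-1}$.

By (20), $\mathcal G^{-1}\preceq(1+o(1))\mathrm{diag}(I/m,I/m')$, where $m=1/z+\alpha_z/z^2$ and $m'=1/z+\alpha_z'/z^2$. Splitting into $2\times2$ blocks shows that there are $r$ positive eigenvalues if $\liminf\sigma_r(\Theta^*)^2mm'>1$. The Marchenko–Pastur law gives $mm'=(1+o(1))/d_z^2$, where $d_z\ge s(pq)^{1/4}$ solves

$$(d_z^2+s^2p)(d_z^2+s^2q)=z^2d_z^2.$$

As $\nu\downarrow0$, $d_z/(s(pq)^{1/4})\to1$, which proves 4). □

### B. Exact Rank Recovery

*Theorem 3:* Under Assumption 4, choose $\lambda$ by (17). With probability tending to one,

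$$\|\hat\Theta-\tilde\Theta\|_F^2\le p\,n^{-1/6}\qquad\text{and}\qquad\mathrm{rank}(\hat B)\le r.$$

If, for a fixed $\nu'>0$,

$$\sigma_r(\mathbf XB)\ge(1+\nu')\frac{\sqrt{\tau(1-\tau)}}{a}(pq)^{1/4} \tag{21}$$

and $\nu\le\nu_0(\nu',c)$, then $\mathbb P(\mathrm{rank}(\hat B)=r)\to1$.

*Proof: Step 1 (General Bounds):* Take $\epsilon=n^{-2/5}$, $\gamma=n^{-1/5}$, and $G=n^2$. All least squares errors have entries $O(n)$, so we may restrict to a box as in Remark 1.

Apply Lemma 3 to $Z=\kappa\Psi$, $\kappa\Psi+\gamma\xi$, and $s\xi$. It shows that $G\Lambda_\kappa$ and $G\Lambda^\circ$ are $O(p^{-k})$ for every $k$. Since $\langle\Psi,\delta\rangle\le\|P\Psi\|\,\|\delta\|_*$, it also gives $D_\kappa,R_\kappa\prec p$.

On an overwhelming event, $\delta^\circ-\delta$ has rank at most $2r$. There (5) gives

$$\|\delta^\circ-\delta\|_F^2\le\gamma\langle P\xi,\delta^\circ-\delta\rangle\le\gamma\sqrt{2r}\,\|P\xi\|\,\|\delta^\circ-\delta\|_F,$$

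so $\langle\xi,\delta^\circ-\delta\rangle\le2r\gamma\|P\xi\|^2$. As $\mathbb E\langle\xi,\delta\rangle=0$, we get $D^\circ\prec p$. By (11), Theorem 2, and Markov's inequality,

$$\mathcal B\prec\epsilon p,\qquad H_1(x)\prec\gamma p. \tag{22}$$

This and the remaining bounds hold with probability tending to one.

*Step 2 (Frobenius Norm):* Let $W=\kappa P\Psi$. Let $\Pi_L$ and $\Pi_R$ project onto the left and right singular vectors of $\Theta^*+W$ with singular values at least $\lambda_1$. Write $A^\perp=(I-\Pi_L)A(I-\Pi_R)$.

The matrix $\Gamma=W-\delta$ is $\Theta^*+W$ with its singular values capped at $\lambda$. Therefore $\mathcal B=\lambda\|\hat\Theta\|_*-\langle\Gamma,\hat\Theta\rangle$ and $\|\Gamma^\perp\|\le\lambda_1$. If $F$ is the polar factor of $\hat\Theta^\perp=x^\perp$, then $\|\Gamma+(\lambda-\lambda_1)F\|\le\lambda$. By duality,

$$\|x^\perp\|_*\le\mathcal B/(\lambda-\lambda_1)\prec\epsilon\sqrt p.$$

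Split $x=x'+x''$ with $x'=[x]_1$ entrywise. Then $\|x'\|_F^2+\|x''\|_1\le2H_1(x)$. By Lemma 3, the orthogonal projection $A\mapsto A-A^\perp$ sends each matrix unit to a matrix of Frobenius norm $\prec p^{-1/2}$. Thus

$$\|x\|_F\prec\|x'\|_F+p^{-1/2}\|x''\|_1+\|x^\perp\|_*\prec\sqrt{\gamma p}. \tag{23}$$

In particular, the box constraint is inactive. Combining (23) with (12) proves the first claim. Since $x-x^\perp$ has rank at most $2r$, we also have $\|\hat\delta\|_*\prec\sqrt p$. Under (21), Lemma 3 gives $\sigma_r(\hat\Theta)\ge\nu\lambda_e-\|x\|_F>0$.

*Step 3 (No Extra Singular Values):* By optimality, there are $\hat\Psi_{ij}\in\partial\rho_\tau(e_{ij}-\hat\delta_{ij})$ such that $P\hat\Psi\in\lambda\,\partial\|\hat\Theta\|_*$. At least $\mathrm{rank}(\hat\Theta)$ singular values of $P\hat\Psi$ then equal $\lambda$, whereas $\sigma_{r+1}(\Gamma)\le\lambda_0$. With $\Omega=\Psi-\hat\Psi$,

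$$\Gamma-P\hat\Psi=(\kappa-1)P\Psi+P(\Omega-\delta).$$

It therefore suffices to prove $\|P(\Omega-\delta)\|=o(\sqrt p)$.

Note that $\Omega_{ij}\in\partial L_{ij}(\hat\delta_{ij})$, that $|\Omega_{ij}|\le1$, and that $\Omega_{ij}=0$ if $|e_{ij}|>|\hat\delta_{ij}|$. Put $t=p^{-1/20}$, $b_{ij}=1\{|e_{ij}|\le t\}$, and $\Omega'=b\circ\Omega$, the entrywise product. A nonzero entry of $\Omega-\Omega'$ requires $|x_{ij}|>t/2$. By (23),

$$\|\Omega-\Omega'\|_F^2\le4\|x\|_F^2/t^2=o(p). \tag{24}$$

The matrix $\Omega'$ is a subgradient at $\hat\delta$ of

$$L(v)=\sum_{i,j}b_{ij}L_{ij}(v_{ij})=\sum_{i,j}L_{ij}^t(v_{ij}).$$

The mean $M(v)$ of $L(v)$ has an $O(1)$-Lipschitz gradient. Let $\mathcal N=\{v=Pv:\|v\|_*\le p^{0.51}\}$. Symmetrization, (15), and the matrix Bernstein inequality [12] give

$$\mathbb E\sup_{\mathcal N}|L-M|\le4p^{0.51}\,\mathbb E\|P(b\circ\xi)\|\le Cp^{0.51}\big(\sqrt{tp\log p}+\log p\big)=o(p^{0.99}).$$

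Let $v=Pv$ be any rank-one matrix of unit norm, and let $\alpha=p^{0.495}$. Both $\hat\delta$ and $\hat\delta+\alpha v$ lie in $\mathcal N$, so

$$\alpha\langle\Omega',v\rangle\le L(\hat\delta+\alpha v)-L(\hat\delta)\le\alpha\langle\nabla M(\hat\delta),v\rangle+C\alpha^2+2p^{0.99}.$$

Taking the supremum over $v$ gives $\|P(\Omega'-\nabla M(\hat\delta))\|=O(p^{0.495})$. Finally, $\|\delta\|_\infty\le\epsilon\le t$ and Assumption 2 imply

$$\|\nabla M(\hat\delta)-\delta\|_F\le C\|x\|_F+K\epsilon\|\delta\|_F=o(\sqrt p).$$

These two bounds and (24) complete the proof. □

*Remark 2:* The tuning parameter (17) does not depend on the error distribution, and no thresholding of $\hat B$ is needed. When $\tilde\Theta\ne0$, we have $\|\tilde\Theta-\Theta^*\|\ge(\lambda-\|P\Psi\|)/a$, which is of order $\sqrt p$. The approximation error is therefore negligible relative to the estimation error.

### C. Optimality of the Threshold

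*Theorem 4:* Fix $\nu'\in(0,1)$ and designs satisfying Assumption 4. There is an error density satisfying Assumption 3, with $f(0)=a$, for which the following holds. No rank estimator is consistent both at $B=0$ and along every rank-one sequence satisfying Assumption 4 with $\sigma_1(\mathbf XB)=d:=(1-\nu')(s/a)(pq)^{1/4}$.

*Proof:* We use the second moment method, as in [13]. The density $s^2e^{-\rho_\tau(y)}$ has Fisher information $s^2$ and value $s^2$ at its $\tau$-quantile. Convolve it with a narrow Gaussian, which does not increase the information. Then shift and rescale so that the $\tau$-quantile is zero and $f(0)=a$. For a narrow enough Gaussian, the information $\mathcal I$ of $f$ satisfies $\beta:=\mathcal I^2d^4/(pq)<1$.

All derivatives of $\log f$ are bounded, so $k(t,t')=\log\int f(y-t)f(y-t')/f(y)\,dy$ is smooth near zero. It is symmetric and vanishes on the axes. Hence

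$$k(t,t')=\mathcal Itt'+c_ftt'(t+t')+O(t^4+t'^4).$$

Draw $\Theta^*=d\,u\xi^\top/\sqrt q$, where $\xi$ is uniform on $\{\pm1\}^q$. Independently, $u$ is uniform on the unit sphere of $\mathrm{col}(\mathbf X)$, conditioned on $\sum_iu_i^4\le12/p$ and $u_i^2\le CP_{ii}(\log n)/p$ for all $i$. Since $\mathbb E\sum_iu_i^4\le3/p$ before conditioning, this event has probability at least $1/2$ for large $C$. Every draw satisfies Assumption 4 and has entries $o(1)$.

Under $B=0$, the second moment of the mixture likelihood ratio is $\mathbb E\exp\sum_{i,j}k(\Theta^*_{ij},\Theta^{*\prime}_{ij})$, taken over two independent draws. The quartic terms sum to $O(1)$. The other terms of column $j$ equal $A\xi_j\xi_j'+A_1\xi_j+A_2\xi_j'$, where $A=\mathcal Id^2\langle u,u'\rangle/q$ and $A_1,A_2=O(p^{-1/2})$ by Cauchy–Schwarz. The average of their exponential over the signs is at most $\cosh(A)\cosh(|A_1|+|A_2|)$. The second moment is therefore at most

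$$C\,\mathbb E\exp(\beta p\langle u,u'\rangle^2/2)\le4C(1-\beta)^{-1/2}.$$

Here we removed the conditioning and bounded the even moments of $\sqrt p\langle u,u'\rangle$ by those of a standard Gaussian.

By Cauchy–Schwarz, an event whose probability vanishes under $B=0$ also has vanishing probability under the mixture. Apply this to the event that the estimated rank is one. □

## IV. Discussion

### A. Related Work

In fixed dimension, quadratic approximation of convex M-estimators is classical [14] and underlies LSA [2]. Bahadur representations extend it to unpenalized estimators of growing dimension [15].

The closest work is that of Bellec and Kuchibhotla [4], who introduced a first-order expansion of convex regularized estimators with the same form as $\tilde\theta$. They require a loss with a Lipschitz second derivative, a sub-Gaussian random design, and a set of small Gaussian width containing both errors. Their bounds are Euclidean and can be faster for smooth losses. Theorem 1 uses none of these three conditions.

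Padilla and Chatterjee [16] bound the risk of QR under general convex constraints, using a Huber distance, symmetrization, and contraction. They obtain rates, without an expansion or a leading constant. For random designs in which the effective dimension is proportional to the sample size, the score is modified at first order [17], [18]. Our bounds are not small in that regime.

Rank consistency for least squares is studied in [19]–[21]. For QR, [3] proves error bounds, and [22] estimates the rank by thresholding the singular values of a nuclear-norm fit. Theorem 3 concerns the rank of the convex solution itself. The threshold $(pq)^{1/4}$ is the known transition for spiked matrices [11], and its dependence on Fisher information for weak spikes appears in [13]. The new point is that a nonsmooth convex estimator attains it, even when other factors are arbitrarily strong.

### B. Sharpness of Theorem 1

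Take the absolute loss, $\theta^*=0$, and $y_i$ uniform on $[-1,1]$. Then $\psi_i=\mathrm{sign}(y_i)$, $a_i=1$, and $K$ is an absolute constant.

1) *The order of (6) is attained.* Let $h=(1-\epsilon/2)\|\theta\|_1$ on $[-\epsilon,\epsilon]^N$. Then $\hat\theta=[y]_\epsilon$, $\tilde\theta=\epsilon\psi/2$, and $\Delta(\kappa\psi)=\epsilon\psi$. The left side of (6) is at least $(1-\epsilon)N\epsilon^2/8$, while $\mathcal E_\kappa\le2N\epsilon^2$.

2) *The inflation $\kappa$ and the distance $H_\epsilon$ are needed.* Let $h=(1-\eta)\|\theta\|_1$ on $[-1,1]^N$, with $0<\eta<\epsilon$. Then $\hat\theta=y$ and $\tilde\theta=\eta\psi$. As $\eta\to0$, $\mathcal E_1\to0$, so (6) fails with $\mathcal E_1$ in place of $\mathcal E_\kappa$. Also, $\mathcal E_\kappa=O(\epsilon N)$ while $\mathbb EH_1(\hat\theta-\tilde\theta)$ is of order $N$. Thus (6) fails for $H_1$, and (13) needs the term $D^\circ$.

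3) *The tail term is needed.* Let $h$ constrain $\theta$ to $t(1,m^{-1/2},\dots,m^{-1/2})$, $|t|\le1$, where $N=m+1$. Put $g=m^{-1/2}\sum_{i>1}\psi_i$. Up to a constant, the objective (2) is $|y_1-t|-gt+t^2/2+o_p(1)$, uniformly in $t$. On the event $0<y_1<0.1$, $|g|<0.1$, its minimizer approaches $y_1$, whereas the LSA has $t\ge0.45$. For $\epsilon=2/\sqrt m$, the left side of (6) stays away from zero, although $\epsilon(D_\kappa+R_\kappa)\to0$.

## V. Conclusion

For the losses considered here, a penalized M-estimator agrees to first order with its LSA whenever the least squares errors are spread over many small coordinates and the degrees of freedom are of the order of the risk. This holds for every convex penalty and fixed design, with arbitrary bounded curvatures $a_i$ and no restriction on dimension. In multivariate QR, it yields exact rank recovery at the optimal threshold with an explicit tuning parameter.

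Theorem 3 assumes comparable $p$ and $q$, a common density at the quantile, and the penalty $\|\mathbf XB\|_*$. Theorems 1 and 2 do not, so a natural next step is to extend the least squares estimates of Lemma 3. Dependent responses require a different argument, since Lemma 2 uses independence.
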